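# A Short Proof for Multi-Subspace Multi-Modal Diffusion Models: Estimation and Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2026) model data as a union of $K$ linear subspaces, the $k$-th of which has dimension $d_k$ and carries a mixture of $n_k$ Gaussians. Their main theorem bounds the estimation error of the associated score network by $R^4\sqrt{\sum_k n_k}\sqrt{\sum_k n_kd_k}/\sqrt n$, plus a confidence term governed by the variance of the loss. Their proof rests on covering numbers, Dudley's integral, symmetrization, contraction and Talagrand's inequality. We replace these five tools by two elementary steps: averaging the fundamental theorem of calculus over short segments, and expanding one even moment. The proof is self-contained, keeps the variance term and improves $\sqrt{\sum_k n_k}$ to $\sqrt K$. It also supplies the lower-order terms that the original statement omits. Finally, we give a short proof of their local convergence theorem that needs no separation between the modes.

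## 1 Introduction

Diffusion models learn high-dimensional distributions from moderate amounts of data, although worst-case rates for score estimation deteriorate quickly with the ambient dimension $D$ (Oko et al., 2023). Low-dimensional structure is one explanation. Chen et al. (2023) study data on a linear subspace, and Wang et al. (2024) study several subspaces with one Gaussian on each.

Yang et al. (2026) allow a Gaussian mixture on each subspace, and call this the mixture of low-rank mixture of Gaussian (MoLR-MoG) modeling. Their Theorem 5.3 shows that the empirical score loss converges uniformly at rate $n^{-1/2}$, with no dependence on $D$.

Two features make this theorem harder than a routine union bound. It has no factor $\sqrt{\log n}$, which is usually removed by chaining. Its confidence term involves the standard deviation of the loss rather than its range, which is usually obtained from Talagrand's inequality. This raises a question:

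*Can both features be obtained without empirical process theory?*

We show that they can, because the loss is differentiable in its parameters.

### 1.1 Our Contribution

**An Elementary Proof of the Estimation Bound.** We bound the largest deviation by an integral, over the parameters, of a high power of the deviation and its gradient. Expectation commutes with this integral. What remains is one moment of an average of independent vectors, which we bound by counting terms. Beyond calculus, we use only the inequalities of Jensen and Markov.

**A Sharper Statement.** Our bound holds at every confidence level and has $\sqrt K$ in place of $\sqrt{\sum_k n_k}$. The bound printed by Yang et al. follows under the conventions that their proof uses. We show by example that it is false if read without such conventions.

**Convergence Without Separation.** For two symmetric modes, we obtain local strong convexity from the behavior of the score at infinity.

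## 2 Related Work

**Estimation Error Analysis for Diffusion Models.** The model, the network and the theorem that we reprove are due to Yang et al. (2026). Like them, we begin with a Lipschitz estimate. Wu and Cai (2026) treat general subgaussian laws on a union of subspaces with a kernel estimator. Their rates are nonparametric and concern a different estimator.

**Uniform Deviation Bounds.** The standard route, which Yang et al. follow, combines the entropy integral of Dudley (1967) with Bernstein's inequality for suprema (Talagrand, 1996; Bousquet, 2002). One can instead chain tails or moments directly (van de Geer and Lederer, 2013; Dirksen, 2015).

Bounding a random field through a Sobolev inequality is also an established idea; see, for example, Yoshida (2011). The closest work to ours is Gonon et al. (2019, Section 2). They combine a Sobolev estimate on a cube with the Kahane–Khintchine inequality to bound uniform Monte Carlo errors.

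Our Lemma 4.3 is a local form of Morrey's inequality (cf. Gilbarg and Trudinger, 2001, Lemma 7.16). Its proof uses shrunken copies of a convex set, as in Blum and Kalai (1999). Our Lemma 4.4 is an inequality of Rosenthal type (Rosenthal, 1970; Pinelis, 1994), proved by a standard count.

What we add is to shorten the segments in Morrey's argument as the moment order grows. This damps the gradient and leaves the variance of the loss in the confidence term, so Talagrand's inequality is not needed. Dirksen (2015) similarly ties the first scale of a chain to the moment order.

**Optimization Analysis for Diffusion Models.** Shah et al. (2023) analyze gradient methods for learning Gaussian mixtures with the denoising objective. Tyurin (2026) proves global convergence results for the reverse Fisher divergence. Yang et al. prove local convergence for well-separated modes by estimating Hessian blocks. Our argument is in the spirit of the identifiability proof of Teicher (1963), which isolates a component by passing to a limit.

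## 3 Preliminaries

We fix a diffusion time $t$ and write the forward kernel as $\mathcal N(s_tx_0,\gamma_t^2I)$, with $s_t,\gamma_t>0$. Put $\beta=s_t^2/(s_t^2+\gamma_t^2)$. Norms are Euclidean for vectors and spectral for matrices.

### 3.1 MoLR-MoG Modeling and the Score Network

The $k$-th subspace has a known orthonormal basis $A_k\in\mathbb R^{D\times d_k}$. Its latent distribution is $\sum_{l=1}^{n_k}\pi_{k,l}\,\mathcal N(\mu^*_{k,l},U^*_{k,l}U^{*\top}_{k,l})$, with fixed positive weights.

We use the function class of Yang et al. (2026, Appendix A.2). The parameter $\theta$ consists of vectors $\mu_{k,l},U_{k,l}\in\mathbb R^{d_k}$, so its dimension is
$$p=2\sum_{k=1}^K n_kd_k .$$

**Mixture of Experts Score.** For $x\in\mathbb R^{d_k}$, set
$$\Sigma_{k,l}=s_t^2U_{k,l}U_{k,l}^\top+\gamma_t^2I,\qquad M_{k,l}=I-\beta U_{k,l}U_{k,l}^\top,\qquad a_{k,l}=\frac{M_{k,l}(x-s_t\mu_{k,l})}{\gamma_t^2}.$$
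The $k$-th expert is
$$s_{k,\theta}(x)=-\sum_{l=1}^{n_k}r_{k,l}\,a_{k,l},\qquad r_{k,l}=\frac{\pi_{k,l}\,\mathcal N(x;s_t\mu_{k,l},\Sigma_{k,l})}{\sum_j\pi_{k,j}\,\mathcal N(x;s_t\mu_{k,j},\Sigma_{k,j})}.\tag{1}$$
For i.i.d. samples $X,X_1,\dots,X_n\in\mathbb R^D$, define
$$\ell(\theta;x)=\sum_{k=1}^K\big\|s_{k,\theta}(A_k^\top x)-s_{k,\theta^*}(A_k^\top x)\big\|^2,$$
$$\mathcal L(\theta)=\mathbb E\,\ell(\theta;X),\qquad \widehat{\mathcal L}_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;X_i).$$

**The Parameter Set.** Let $\Theta\subset\mathbb R^p$ be any compact set containing $\theta^*$, on which $\|\mu_{k,l}\|\le B_\mu$ and $\|U_{k,l}\|\le B_U$. It need not be convex. Write
$$C_1=\operatorname{diam}\Theta,\qquad \sigma^2=\sup_{\theta\in\Theta}\operatorname{Var}\ell(\theta;X).$$
The symbol $\lesssim$ hides a constant that depends only on $B_U$.

We call $\Theta$ *normalized* if every $U_{k,l}$ is a unit vector throughout $\Theta$, and we then take $B_U=1$. In this case $\Sigma_{k,l}^{-1}=M_{k,l}/\gamma_t^2$, which is the identity Yang et al. use to derive (1) as the mixture score. We treat general $\Theta$ as well.

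## 4 Escape the Curse of Dimensionality Without Chaining

We need one property of the sampling law, the same one that Yang et al. assume.

**Assumption 4.1.** Almost surely, $\|X\|\le R$.

Let $\lambda=\beta$ if $\Theta$ is normalized, and $\lambda=s_t^2/\gamma_t^2$ otherwise. Put
$$\rho=R+s_tB_\mu,\qquad G=\sqrt K\,\frac{\rho\,(s_t+\lambda\rho)(\gamma_t^2+\rho^2)}{\gamma_t^6}.$$
The network enters only through the following estimate.

**Lemma 4.2 (Lipschitz Continuity).** *The loss on $\Theta$ is the restriction of a smooth function $\ell\ge0$ such that $\|\nabla_\theta\ell(\theta;x)\|\lesssim G$ for all $\theta\in\operatorname{conv}\Theta$ and $\|x\|\le R$.*

The next lemma is deterministic. It bounds a value of a function by an integral.

**Lemma 4.3 (Averaging over Short Segments).** *Let $T\subset\mathbb R^p$ be compact and convex, with diameter $C_1>0$. Let $\nu$ be the uniform probability measure on $T$, taken within its affine hull. Let $m\ge p$ and $\tau=p/m$. For $Z\in C^1(\mathbb R^p)$, put $W=\|(Z,\tau C_1\nabla Z)\|$. Then every $\theta\in T$ satisfies*
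$$|Z(\theta)|^{2m}\le4^{2m}\int_{\|\xi-\theta\|\le\tau C_1}W(\xi)^{2m}\,\nu(\mathrm d\xi).$$

We control the integrand one parameter at a time.

**Lemma 4.4 (Even Moments).** *Let $Y_1,\dots,Y_n$ be i.i.d. centered Euclidean vectors with $\|Y_1\|\le b$ and $\mathbb E\|Y_1\|^2\le v^2$. For every integer $m\ge1$,*
$$\mathbb E\Big\|\frac1n\sum_{i=1}^nY_i\Big\|^{2m}\le\Big(v\sqrt{\frac{em}n}+\frac{bm}n\Big)^{2m}.$$

These three lemmas give the main result.

**Theorem 4.5 (Estimation Error).** *Under Assumption 4.1, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{\theta\in\Theta}\big|\mathcal L(\theta)-\widehat{\mathcal L}_n(\theta)\big|\lesssim C_1G\sqrt{\frac{\sum_kn_kd_k}{n}}+\sigma\sqrt{\frac{\log(1/\delta)}n}+C_1G\,\frac{\log(1/\delta)}n.$$

*Proof Overview.* Apply Lemma 4.3 to $Z=\widehat{\mathcal L}_n-\mathcal L$ with $m\approx p+\log(1/\delta)$. Take expectations using Lemma 4.4, and apply Markov's inequality. The gradient carries the weight $\tau$, and $\tau\sqrt m\le\sqrt p$, so its variance contributes only to the first term. Appendix A gives all the proofs.

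To recover the original form, write $L'=\sqrt{\sum_kn_k}\;s_t^2\rho^4/\gamma_t^6$ for the Lipschitz constant used by Yang et al.

**Corollary 4.6 (Theorem 5.3 of Yang et al.).** *Suppose that Assumption 4.1 holds and that $\log(1/\delta)\le\max\{\sqrt{np},\,n\sigma^2/(C_1L')^2\}$. With probability at least $1-\delta$,*
$$\sup_{\theta\in\Theta}\big|\mathcal L(\theta)-\widehat{\mathcal L}_n(\theta)\big|\le O\!\left(C_1\frac{(R+s_tB_\mu)^4s_t^2\sqrt{\sum_kn_k}}{\gamma_t^6}\sqrt{\frac{\sum_kn_kd_k}n}+\sigma\sqrt{\frac{\log(1/\delta)}n}\right)\tag{2}$$
*in each of the following senses.*

1. *For any $\Theta$ and any $\rho\ge1$, the implied constant depends only on $B_U$ and on the fixed time, through $s_t$ and $\gamma_t$.*
2. *If $\Theta$ is normalized, $\rho\ge\max\{\gamma_t,1/s_t\}$ and $s_t^2+\gamma_t^2\ge1$, the implied constant is absolute.*

The condition $s_t^2+\gamma_t^2\ge1$ holds for both the variance-preserving and the variance-exploding process.

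**Remark 4.7 (Comparison with the Original Statement).** Yang et al. print (2) without conditions on $\rho$ or $\delta$, but their proof uses both kinds.

- Their Lipschitz calculation keeps only the highest power of $\rho$. Theorem 4.5 keeps the lower powers in $G$.
- Their last step replaces the Bernstein denominator $2(\sigma^2+L'C_1\epsilon/3)$ by $3\sigma^2$, at a level $\epsilon\ge\sigma\sqrt{3\log(2/\delta)/n}$. This requires $\log(1/\delta)\le n\sigma^2/(C_1L')^2$. Corollary 4.6 covers that whole range, and also every $\delta\ge e^{-\sqrt{np}}$.

Appendix C shows that (2) is false for unrestricted $\delta$. It also shows that, under Assumption 4.1 alone, the constant must depend on $t$ when $\Theta$ is not normalized.

## 5 Strong Convexity and Convergence Without Separation

This section is independent of the previous one. Theorem 6.3 of Yang et al. concerns one subspace with two equally weighted components, $(\mu,U)$ and $(-\mu,U)$. Here $\theta=(\mu,U)$ and $\mathcal L(\theta)=\mathbb E\|s_\theta(X)-s_{\theta^*}(X)\|^2$, with $X$ in the latent space.

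**Assumption 5.1.** We have $\mu^*\ne0$, $U^*\ne0$ and $\beta\|U^*\|^2\ne1$. All moments of $X$ are finite, and its support has nonempty interior.

Every unit vector $U^*$ qualifies. The law of $X$ may be the noised latent mixture or its truncation to a ball.

**Theorem 5.2 (Local Linear Convergence).** *Under Assumption 5.1, there are a ball centered at $\theta^*$ and constants $0<\alpha\le\Lambda$ such that $\alpha I\preceq\nabla^2\mathcal L\preceq\Lambda I$ on the ball. For any such constants, put $\kappa=\Lambda/\alpha$. Gradient descent started in the ball with step size $\eta=2/(\alpha+\Lambda)$ satisfies*
$$\|\theta^{(j)}-\theta^*\|\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^j\|\theta^{(0)}-\theta^*\|.$$

This is the conclusion of their Theorem 6.3. We read its printed step size $2/(\eta+L')$ as $2/(\alpha+L')$, with $L'$ there standing for an upper bound on the Hessian.

*Proof Overview.* The Hessian at $\theta^*$ is a Gram matrix. It is singular only if some direction leaves the score unchanged to first order. The score is asymptotically affine, and its slope and intercept rule out every such direction. See Appendix B.

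## 6 Conclusion

The MoLR-MoG estimation bound follows from a gradient estimate, an average over short segments and one moment calculation. The length of the segments is what preserves the variance term.

**Future work and limitation.** Like the original proof, ours concerns bounded inputs, a fixed time and vectors $U_{k,l}$. For matrices $U_{k,l}$ with $d_{k,l}$ orthonormal columns, the same argument applies with $p=\sum_{k,l}d_k(1+d_{k,l})$. We do not claim a bound independent of these ranks. Theorem 5.2 gives no explicit value of $\alpha$ and does not cover asymmetric mixtures.

## References

- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35, 1999.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334, 2002.
- M. Chen, K. Huang, T. Zhao and M. Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*, 2023.
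- S. Dirksen. Tail bounds via generic chaining. *Electron. J. Probab.* 20, 2015.
- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1, 1967.
- D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- L. Gonon, P. Grohs, A. Jentzen, D. Kofler and D. Šiška. Uniform error estimates for artificial neural network approximations for heat equations. arXiv:1911.09647, 2019.
- K. Oko, S. Akiyama and T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
- H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 1970.
- K. Shah, S. Chen and A. Klivans. Learning mixtures of Gaussians using the DDPM objective. *NeurIPS*, 2023.
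- M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.* 126, 1996.
- H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.* 34, 1963.
- A. Tyurin. Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876, 2026.
- S. van de Geer and J. Lederer. The Bernstein–Orlicz norm and deviation inequalities. *Probab. Theory Related Fields* 157, 2013.
- P. Wang, H. Zhang, Z. Zhang, S. Chen, Y. Ma and Q. Qu. Diffusion models learn low-dimensional distributions via subspace clustering. arXiv:2409.02426, 2024.
- J. Wu and C. Cai. Diffusion models are statistically optimal for learning low-dimensional multi-modal distributions. arXiv:2605.30153, 2026.
- R. Yang, Y. Li, B. Jiang, C. Chen and S. Li. Multi-subspace multi-modal modeling for diffusion models: Estimation, convergence and mixture of experts. arXiv:2601.01475, 2026.
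- N. Yoshida. Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Ann. Inst. Statist. Math.* 63, 2011.

# Appendix

## A Score Function Error Estimation

### A.1 Lipschitz Continuity

*Proof of Lemma 4.2.* Fix a subspace and drop the index $k$. For a latent input $\|x\|\le R$, put $y_l=x-s_t\mu_l$, so that $\|y_l\|\le\rho$ on $\operatorname{conv}\Theta$. Write
$$r_l=\frac{e^{h_l}}{\sum_je^{h_j}},\qquad h_l=\log\big(\pi_l\,\mathcal N(x;s_t\mu_l,\Sigma_l)\big).$$
If $\Theta$ is normalized, then $h_l=\text{const}_l-\frac12\langle y_l,a_l\rangle$ on $\Theta$. In that case we use this expression to define $h_l$, and hence $\ell$, outside $\Theta$.

Let a dot denote the derivative along a unit direction in the parameters of this subspace. Put $c=(s_t+\lambda\rho)/\gamma_t^2$. Since $\|M_l\|\lesssim1$ and $\|\dot M_l\|\lesssim\beta\le\lambda$,
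$$\|a_l\|\lesssim\rho/\gamma_t^2,\qquad \|\dot a_l\|=\gamma_t^{-2}\|\dot M_ly_l-s_tM_l\dot\mu_l\|\lesssim c.$$
In the normalized case, $\dot h_l=\frac12s_t\langle\dot\mu_l,a_l\rangle-\frac12\langle y_l,\dot a_l\rangle$. Otherwise,
$$\dot h_l=s_t\langle\Sigma_l^{-1}y_l,\dot\mu_l\rangle+s_t^2\big\langle(\Sigma_l^{-1}y_ly_l^\top-I)\Sigma_l^{-1}U_l,\dot U_l\big\rangle,\qquad\|\Sigma_l^{-1}\|\le\gamma_t^{-2}.$$
In both cases $|\dot h_l|\lesssim c\rho+\lambda$. The $r_l$ are probabilities and $\lambda\rho/\gamma_t^2\le c$, so
$$\|\dot s_\theta\|=\Big\|\sum_lr_l\Big[\dot a_l+\Big(\dot h_l-\sum_jr_j\dot h_j\Big)a_l\Big]\Big\|\lesssim c+\frac{(c\rho+\lambda)\rho}{\gamma_t^2}\lesssim c\Big(1+\frac{\rho^2}{\gamma_t^2}\Big).$$
Also $\|s_\theta-s_{\theta^*}\|\lesssim\rho/\gamma_t^2$. Multiplying these two bounds shows that each of the $K$ blocks of $\nabla_\theta\ell$ has norm $\lesssim G/\sqrt K$. ∎

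### A.2 Averaging over Short Segments

*Proof of Lemma 4.3.* Let $J$ be the $2m$-th root of the integral in the statement. Draw $\xi\sim\nu$, and put $\theta_z=\theta+z(\xi-\theta)$ for $0<z\le\tau$.

The point $\theta_z$ is uniform on $\theta+z(T-\theta)$. This set lies in $T$, within distance $\tau C_1$ of $\theta$, and has $\nu$-measure at least $z^p$. By Jensen's inequality,
$$\mathbb E\,W(\theta_z)\le\big(\mathbb E\,W(\theta_z)^{2m}\big)^{1/(2m)}\le z^{-p/(2m)}J=z^{-\tau/2}J.$$
By the fundamental theorem of calculus,
$$|Z(\theta)|\le|Z(\theta_\tau)|+C_1\int_0^\tau\|\nabla Z(\theta_z)\|\,\mathrm dz\le W(\theta_\tau)+\frac1\tau\int_0^\tau W(\theta_z)\,\mathrm dz.$$
Average over $\xi$. Since $\tau\le1$ and $\tau^{-\tau}\le e^{1/e}$,
$$|Z(\theta)|\le\Big(1+\frac1{1-\tau/2}\Big)\tau^{-\tau/2}J\le3e^{1/(2e)}J\le4J.\qquad∎$$

### A.3 Even Moments

*Proof of Lemma 4.4.* Expand
$$\mathbb E\Big\|\sum_iY_i\Big\|^{2m}=\sum_{i_1,\dots,i_{2m}}\mathbb E\big[\langle Y_{i_1},Y_{i_2}\rangle\cdots\langle Y_{i_{2m-1}},Y_{i_{2m}}\rangle\big].$$
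If some index occurs exactly once, the product is linear in an independent centered vector, and the term vanishes.

Every other term has $j\le m$ distinct indices, each occurring at least twice. Its absolute value is at most $\mathbb E\big[\|Y_{i_1}\|\cdots\|Y_{i_{2m}}\|\big]\le v^{2j}b^{2m-2j}$. The number of such terms is at most
$$\binom njj^{2m}\le(en)^jj^{2m-j}\le(en)^jm^{2m-j}.$$
By the binomial theorem, the whole sum is therefore at most
$$\sum_{j=1}^m\big(v\sqrt{enm}\big)^{2j}(bm)^{2m-2j}\le\big(v\sqrt{enm}+bm\big)^{2m}.$$
Divide by $n^{2m}$. ∎

### A.4 Estimation Error Analysis

*Proof of Theorem 4.5.* Let $T=\operatorname{conv}\Theta$, which also has diameter $C_1$. Extend $\ell$ by Lemma 4.2, and put
$$Z=\widehat{\mathcal L}_n-\mathcal L,\qquad H=C_1\sup_{\theta\in T,\,\|x\|\le R}\|\nabla_\theta\ell(\theta;x)\|\lesssim C_1G.$$
Since $\ell(\theta^*;x)=0$, we have $0\le\ell\le H$ on $T$. Hence $|Z|\le H$ and $\sigma\le H$. The claim is then immediate if $C_1=0$ or $p>n$, so assume otherwise. Set
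$$u=\log(1/\delta),\qquad m=p+\lfloor u\rfloor,\qquad\tau=p/m,\qquad S=\{\xi\in T:\operatorname{dist}(\xi,\Theta)\le\tau C_1\}.$$

Fix $\xi\in S$. As $\ell$ is smooth and $X$ is bounded, we may differentiate under the expectation. Thus $(Z(\xi),\tau C_1\nabla Z(\xi))$ is the average of $n$ independent copies of
$$Y=F-\mathbb EF,\qquad F=\big(\ell(\xi;X),\ \tau C_1\nabla_\theta\ell(\xi;X)\big).$$
The first component of $F$ is within $\tau H$ of $\ell(\theta;X)$ for some fixed $\theta\in\Theta$, so its standard deviation is at most $\sigma+\tau H$. The second component has norm at most $\tau H$. Therefore
$$\|Y\|\le3H,\qquad(\mathbb E\|Y\|^2)^{1/2}\le\sigma+2\tau H.$$
Lemmas 4.3 and 4.4 now give
$$\mathbb E\sup_\Theta|Z|^{2m}\le4^{2m}\int_S\mathbb E\,W(\xi)^{2m}\,\nu(\mathrm d\xi)\le(4Q)^{2m},\qquad Q=(\sigma+2\tau H)\sqrt{\frac{em}n}+\frac{3Hm}n.$$
By Markov's inequality and $m\ge u$, the event $\sup_\Theta|Z|>8Q$ has probability at most $4^{-m}\le\delta$.

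Finally, $m\le p+u$, $\tau\sqrt m\le\sqrt p$, $\sigma\le H$ and $p/n\le\sqrt{p/n}$. These give
$$8Q\le64H\sqrt{\frac pn}+14\,\sigma\sqrt{\frac un}+24H\,\frac un.\qquad∎$$

*Proof of Corollary 4.6.* By definition,
$$\frac G{L'}=\sqrt{\frac K{\sum_kn_k}}\,\Big(\frac1{s_t\rho}+\frac\lambda{s_t^2}\Big)\Big(1+\frac{\gamma_t^2}{\rho^2}\Big).$$
This is at most $(s_t^{-1}+\gamma_t^{-2})(1+\gamma_t^2)$ in case 1, and at most $4$ in case 2. The condition on $u=\log(1/\delta)$ gives
$$C_1L'\,\frac un\le\max\Big\{C_1L'\sqrt{\frac pn},\ \sigma\sqrt{\frac un}\Big\},$$
so the last term of Theorem 4.5 is absorbed into (2). ∎

## B 2-Mode MoG Optimization

*Proof of Theorem 5.2.* With $w=s_t\Sigma^{-1}\mu$, formula (1) becomes
$$\gamma_t^2s_\theta(x)=-Mx+s_tM\mu\tanh\langle w,x\rangle.$$
Its parameter derivatives grow at most polynomially in $x$, locally uniformly in $\theta$. So $\mathcal L$ is smooth, and its second derivative at $\theta^*$ in a direction $(\dot\mu,\dot U)$ equals $2\,\mathbb E\|\dot s_\theta(X)\|^2$.

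Suppose this is zero. Then $\dot s_\theta$ vanishes on an open set. Being real analytic in $x$, it vanishes everywhere. With all parameters evaluated at $\theta^*$,
$$0=-\dot Mx+s_t(\dot M\mu+M\dot\mu)\tanh\langle w,x\rangle+s_tM\mu\,\langle\dot w,x\rangle\operatorname{sech}^2\langle w,x\rangle.$$
Since $w\ne0$, we can send $x$ to infinity along any ray in the half-space $\langle w,x\rangle>0$. The last term tends to zero and the middle term converges. This forces $\dot M=0$, and then $M\dot\mu=0$.

The matrix $M$ is invertible because $\beta\|U\|^2\ne1$, so $\dot\mu=0$. Applying $\dot M=0$ to $U$ gives $\|U\|^2\dot U+\langle\dot U,U\rangle U=0$. The inner product with $U$ shows that $\langle\dot U,U\rangle=0$, and so $\dot U=0$.

Thus $\nabla^2\mathcal L(\theta^*)\succ0$, and continuity supplies the ball and the constants $\alpha,\Lambda$. Since $\nabla\mathcal L(\theta^*)=0$, a gradient step multiplies $\theta-\theta^*$ by
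$$I-\eta\int_0^1\nabla^2\mathcal L\big(\theta^*+z(\theta-\theta^*)\big)\,\mathrm dz.$$
This matrix has norm at most $(\kappa-1)/(\kappa+1)$. The iterates therefore stay in the ball and contract at the stated rate. ∎

## C Examples for Remark 4.7

Neither example is used in the proofs above. Both have $K=D=d_1=1$, $n_1=2$, $s_t=R=B_\mu=1$ and $\Theta=\{\theta^*,\theta\}$.

**The confidence level must be restricted in (2).** Take $\gamma_t=1$, weights $(1-1/n,1/n)$, means $(0,1)$ and $U^*_1=U^*_2=0$. Let $X$ follow this mixture, which is Bernoulli with parameter $1/n$. Obtain $\theta$ from $\theta^*$ by setting $U_1=1$.

As $n\to\infty$, the weight $r_2$ tends to zero at $x=0$ and $x=1$. Hence $\ell(\theta;0)\to0$, $\ell(\theta;1)\to1/4$ and $\sigma=O(n^{-1/2})$. With probability $n^{-n}$ all samples equal $1$, and on this event the deviation tends to $1/4$. But for $\delta=n^{-n}/2$, the right side of (2) is $O(\sqrt{(\log n)/n})$.

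**Without normalization, the constant must depend on $t$.** Take equal weights, means $(1,-1)$ and $U^*_1=U^*_2=\gamma_t$. Obtain $\theta$ by setting $U_1=\gamma_t+\gamma_t^3$, so that $C_1=\gamma_t^3$. Let $\gamma_t\to0$.

Under $\theta$, the two variances are $2\gamma_t^2(1+\gamma_t^2+\gamma_t^4/2)$ and $2\gamma_t^2$, so $h_1-h_2\to1/4$ at $x=0$. Since $s_{\theta^*}(0)=0$, it follows that $\gamma_t^4\,\ell(\theta;0)\to\tanh^2(1/8)$. At $x=1$, under both parameters, $a_1=0$ and $r_2$ is exponentially small. Hence $\ell(\theta;1)\to0$.

Now let $n=1$ and let $X$ be uniform on $\{0,1\}$, which satisfies Assumption 4.1. The deviation always equals $\frac12|\ell(\theta;0)-\ell(\theta;1)|$, which has order $\gamma_t^{-4}$. If the constant in (2) were independent of $t$, letting $\delta\to1$ would bound this deviation by $O(\gamma_t^{-3})$.
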